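\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\title{When Good Views Are Enough:\\
A Sharp Dichotomy for Gaussian-Regularized JEPAs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when good views make a Gaussian-constrained JEPA discard
nuisance. Scenes follow a reversible diffusion on an $n$-dimensional
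manifold, positive observations are separated by a random lag $\tau$, and
the encoder is any measurable map into $\R^k$. If $k\le n$, or if
$\Pr(\tau\le t)/t$ is unbounded, every global optimum depends on the scene
alone. This holds for every regularizer of the output law. In all other
cases, every optimum under the Gaussian constraint retains nuisance of
dimension exactly $k-n$. It follows that overcomplete LeJEPA in the
nuisance-free Gaussian world has no optimal encoder, at any correlation in
$(0,1)$. On compact scene spaces with a fixed lag, the optimum saturates:
a bounded number of coordinates determines the scene, and all the others
are independent noise, however wide the embedding. Finite Epps--Pulley
weights behave differently. They give scene-only optima at every width
whenever short lags have at least polynomial probability. Finally, an
arbitrarily small random perturbation of the pair law almost surely makes
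scene-only optima unique up to rotation. The uniqueness premise of the
Gaussian Platonic Representation Theorem is therefore generically true on
one side of the dichotomy and always false on the other.
\end{abstract}

\section{Introduction}
Good views share their scenes and nothing else. A joint-embedding
predictive architecture (JEPA) trained on them is expected to keep the
scene and to drop lighting, wording, and other nuisance. If its optimum is
also unique up to rotation, encoders trained on different modalities must
agree. Balestriero and LeCun prove both properties for whitened embeddings
with a spectral gap, and leave uniqueness under the Gaussian constraint as
an assumption \cite{goodviews}. Xu shows that Gaussian regularization can
destroy both properties \cite{xu}.

Xu's two counterexamples have finitely many scenes, so a scene-only
encoder is atomic and cannot be Gaussian. This obstruction disappears for
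continuous scenes, where a measurable function of the scene can be exactly
Gaussian in any dimension. The known positive theorems for continuous
scenes require the world to match the target distribution
\cite{klindt,nicollier}. They do not say what happens in a general world,
or when the embedding is wider than the world.

We answer these questions for all smooth reversible diffusions and all lag
distributions. The boundary between invariance and its failure depends only
on the two dimensions and on the probability of very short lags. There are
four results.

\noindent\textbf{An exact criterion for scene invariance.}
Gaussian-constrained optima are scene-only if and only if $k\le n$ or
$\Pr(\tau\le t)/t$ is unbounded. Sufficiency holds for every marginal
regularizer and every weight (Theorem~\ref{thm:main}).

\noindent\textbf{Saturation of wide embeddings.}
In a compact world where short lags are rare, every sufficiently wide
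optimum is a core of bounded dimension padded with independent noise.
Cross-modal error tends to that of unrelated encoders
(Theorem~\ref{thm:sat}).

\noindent\textbf{Invariance at finite regularization weight.}
If $\Pr(\tau\le t)$ is bounded below by a power of $t$, every optimum of
the per-view Epps--Pulley objective is scene-only
(Theorem~\ref{thm:soft}).

\noindent\textbf{Generic uniqueness.}
In the invariant cases above, the optimum is unique up to rotation for
almost every small perturbation of the pair law
(Theorem~\ref{thm:unique}).

\section{Related work}
\subsection{Views, invariance, and identifiability}
Content--style theory obtains invariance when positives share their content
exactly and a content-only encoder can optimize both terms of the loss
\cite{contentstyle}. Identical scenes do not single out a representation
up to rotation \cite{li}, so we study positives whose scenes differ.

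Klindt, LeCun, and Balestriero identify the optimum as a rotation of the
latent state in a Gaussian world with $k=n$ \cite{klindt}. Nicollier et al.\
treat other geometries whose coordinates span the first nonconstant
eigenspace \cite{nicollier}. In both settings the spectral solution already
has the target law. We need no such compatibility. For $k>n$, the report
\cite[\S10.37.6]{laif} records identifiability as an open question and
gives the lower bound $k(1-\rho^2)^{n/k}$ on the mean squared pair distance
at view correlation $\rho$. Corollary~\ref{cor:over} answers that question
negatively.

\subsection{Gaussian regularization and nuisance}
LeJEPA matches the embedding to a Gaussian through sliced Epps--Pulley (EP)
statistics \cite{lejepa}. The closest predecessor of this paper is
\cite{xu}, from which we take the nuisance fraction and the cross-modal
error. Its certified comparisons force nuisance at specified weights in two
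finite models. Zhao et al.\ compute local thresholds for nuisance along
particular families of perturbations \cite{zhao}, and \cite{fail}
constructs optima that omit a task variable. Our results concern all global
optima throughout a class of continuous worlds.

\subsection{Optimal transport and Gaussian comparison}
With the output law fixed, alignment is a Gromov--Wasserstein-type problem,
and a scene-only encoder is a Monge map. Linearizing at an optimum is
standard there. Dumont, Lacombe, and Vialard combine this step with an
analysis of fibers to construct Monge maps for inner-product costs when the
dimension does not increase \cite{dumont}. See \cite{elliptical,murray} for
related conditions under which optima are deterministic. Our use of
monotone sets follows McCann, Pass, and Warren \cite{mpw}, and
$(k-n)$-dimensional fibers are familiar from transport between unequal
dimensions \cite{pass}. Here the linearized cost depends on the unknown
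optimum and may be degenerate or rough. An exchange inequality handles both
cases.

The saturation proof uses Fernique's coupling functional
\cite{fernique,vanhandel} and the Sudakov--Fernique inequality
\cite{vitale}. The finite-weight proof adapts the perturbation argument
behind Lyapunov's convexity theorem. Generic uniqueness uses the classical
differentiability of concave value functions.

\section{Views, lags, and Gaussian regularization}
\label{sec:setup}
The scene space $M$ is a connected, complete Riemannian manifold without
boundary, of dimension $n\ge1$. It carries a smooth positive probability
density $p$, and we also write $p$ for the measure. Let $(S_t)$ be the
stationary diffusion with semigroup
\[
 K_t=e^{-tL},\qquad L=-\Delta-\nabla\log p\cdot\nabla .
\]
Draw an independent lag $\tau\in(0,\infty)$ with distribution function
$F(t)=\Pr(\tau\le t)$. A positive pair consists of injective renderings of
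$(S_0,U)$ and $(S_\tau,U')$. The nuisances $U,U'$ are uniform on $[0,1]$
and independent of each other and of the scenes. Any atomless standard
nuisance space is equivalent to this one. The Gaussian world of
\cite{klindt} is the case $p=\mathcal N(0,I_n)$ with the fixed lag
$\log(1/\rho)$.

An encoder is a square-integrable map $Z=h(S,U)\in\R^k$, where $S=S_0$.
Its scene component and nuisance fraction are
\[
 y(s)=\E[Z\mid S=s],\qquad u(h)=\frac1k\E|Z-y(S)|^2 .
\]
It is \emph{scene-only} if $u(h)=0$. Norms and inner products of functions
are taken in $L^2(p)$. The view operator and its quadratic form are
\[
 T=\E K_\tau=g(L),\qquad g(\ell)=\E e^{-\ell\tau}>0,\qquad
 Q(y)=\ip y{Ty}.
\]
Thus $Q(y)>0$ whenever $y\ne0$. The prediction loss is
\begin{equation}
 P(h)=\tfrac12\E|h(S_0,U)-h(S_\tau,U')|^2=\E|Z|^2-Q(y).
 \label{eq:P}
\end{equation}

We minimize $P(h)+\Reg(\nu_h)$, where $\nu_h$ is the law of $Z$. A
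\emph{marginal regularizer} $\Reg$ is any function of this law that is
bounded below and finite for some encoder. The value $+\infty$ is allowed,
so centering and whitening constraints are included. The \emph{Gaussian
constraint} is zero at $\mathcal N(0,I_k)$ and infinite elsewhere.

For two modalities that observe one scene with independent nuisances, the
cross-modal error is
\begin{equation}
 \begin{split}
 d(h_1,h_2)&=\min_{O\in O(k)}\frac1k\E|h_1(S,U_1)-Oh_2(S,U_2)|^2\\
 &=u(h_1)+u(h_2)+\min_{O\in O(k)}\frac1k\norm{y_1-Oy_2}^2 .
 \end{split}
 \label{eq:cross}
\end{equation}

Call the lag \emph{rough} if $\sup_{t>0}F(t)/t=\infty$, and \emph{regular}
otherwise. Fixed, uniform, and exponential lags are regular. The square of
a uniform variable on $(0,1)$ is rough.

\section{Dimension and lag decide scene invariance}
\begin{theorem}[Invariance dichotomy]
\label{thm:main}
Under the Gaussian constraint the minimum is attained. Moreover:
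\begin{enumerate}
\item[(a)] If $k\le n$ or the lag is rough, then for every marginal
regularizer, every global minimizer is scene-only.
\item[(b)] If $k>n$ and the lag is regular, then every global minimizer
under the Gaussian constraint has $u(h)>0$. More precisely, it has an open
dense set $\Omega\subset M$ with the following property. For almost every
$s\in\Omega$, the law of $Z$ given $S=s$ has a density on an affine plane
of dimension $k-n$. For almost every $s\notin\Omega$, it is a point mass.
\end{enumerate}
The conclusion of (b) also holds for any marginal regularizer, at every
minimizer whose output law has a density and a finite moment of some order
$q>\max(n,2)$.
\end{theorem}

\paragraph{Why these are the thresholds.}
Exchanging outputs between nearby scenes leaves every marginal regularizer
unchanged. If nuisance is present, the exchange can be biased so that
nuisance becomes a signal about position. This increases $Q$ through its
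quadratic term, at a linear cost governed by $f=Ty$.

At distance $\eps$, an oscillating bias gains a multiple of $F(\eps^2)$.
For a rough lag there are scales at which the cost is of smaller order, so
no nuisance survives. For a regular lag, $f$ has two weak derivatives.
Nuisance is then orthogonal to the range of $Df$. Where $Df$ has a kernel,
an exchange along it costs $o(\eps^2)$, while sorting the outputs gains a
multiple of $\eps^2$. Together these facts exclude nuisance when $k\le n$.
When $k>n$, the outputs lie on a rectifiable family of normal planes. They
can have a density in $\R^k$ only by spreading within those planes.
Appendix~\ref{app:main} gives the proof.

\begin{corollary}[Overcomplete LeJEPA has no optimum]
\label{cor:over}
Let $k>n$ and let the lag be regular. Among measurable maps $h:M\to\R^k$
with $h(S)\sim\mathcal N(0,I_k)$, the infimum of $P$ is not attained.
There are also $c>0$ and two minimizing sequences $h_j,h_j'$ of such maps
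with $d(h_j,h_j')=c$ for all $j$. In particular, both statements hold in the
Gaussian world for every $\rho\in(0,1)$.
\end{corollary}

\section{Wide Gaussian embeddings are a bounded core plus noise}
Theorem~\ref{thm:main} gives the dimension of the retained nuisance. The
next result shows that it can account for almost all of the variance.

\begin{theorem}[Saturation]
\label{thm:sat}
Suppose that $M$ is compact and $F(t)\le Ct^\sigma$ for some
$\sigma>1+n/2$. There is an integer $m$, depending only on $(M,p,F)$, with
the following property. For every $k\ge m+2n+1$, every global minimizer
under the Gaussian constraint can be rotated into the form
\[
 Z=(Z_{\rm core},Z_{\rm noise})\in\R^m\times\R^{k-m},
\]
where $S$ is a measurable function of $Z_{\rm core}$, and $Z_{\rm noise}$ is
independent of $(S,Z_{\rm core})$. Consequently all global minimizers satisfy
\[
 u(h)\ge1-\frac mk,\qquad d(h_1,h_2)\ge2-\frac{2m}k .
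\]
For a fixed lag $t\le1/2$, one can take
$m\le C_{M,p}\,(t^{-1}\log(1/t))^{n/2}$.
\end{theorem}

Every lag bounded away from zero satisfies the hypothesis. Two independent
standard Gaussian embeddings have error $2$, so wide optima approach the
error of unrelated encoders. For example, take a uniform angle and a fixed
lag at which the first harmonic has correlation $0.9$. Then $m=12$
suffices. At $k=512$, every optimum has $u>0.97$, and any two have $d>1.95$.

\paragraph{Why the extra coordinates carry no scene information.}
A wide encoder has many directions in which $f$ contains only high scene
frequencies. We replace these components by a small multiple of a fixed
low-frequency embedding of $M$. The replacement has larger increments, so
Gaussian comparison shows that it can be correlated with the output at
least as well. It also has a smaller dual norm. Hence it strictly improves
the objective unless the replaced components vanish.
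Appendix~\ref{app:sat} gives the proof and the calculation for the circle.

\section{Finite Epps--Pulley weights can restore invariance}
Let $\mu$ be a finite measure on $\R^k$ with
$\int e^{c|\omega|}d\mu<\infty$ for every $c$. Write $\varphi_\nu$ for the
characteristic function of $\nu$, and set
\[
 D(\nu)=\int\bigl|\varphi_\nu(\omega)-e^{-|\omega|^2/2}\bigr|^2d\mu,\qquad
 R_N(\nu)=ND(\nu)+\int(1-|\varphi_\nu|^2)\,d\mu .
\]
This covers direction-averaged EP with the Gaussian frequency window or any
finite quadrature. The quantity $R_N$ is the expected per-view statistic on
an iid batch of size $N$ \cite{xu}.

\begin{theorem}[Finite and diverging weights]
\label{thm:soft}
Optimize over all encoders, all centered encoders, or all centered and
whitened encoders.
\begin{enumerate}
\item[(a)] Suppose that $F(t)\ge ct^\sigma$ near zero, for some
$c,\sigma>0$. For all $k$, $N$, and $\lambda\ge0$, every global minimizer
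of $P+\lambda D$ or $P+\lambda R_N$ is scene-only.
\item[(b)] Assume the hypotheses of Theorem~\ref{thm:sat}, with
$k\ge m+2n+1$, and let $\mu$ have a positive Lebesgue density. Let
$\lambda_j\to\infty$, and let $h_j$ come within $o(1)$ of the infimum of
$P+\lambda_jD$. For every finite measurable partition $\mathcal C$ of $M$,
\[
 \liminf_j\frac1k\E\bigl|h_j-\E[h_j\mid\mathcal C]\bigr|^2\ge1-\frac mk .
\]
\end{enumerate}
\end{theorem}

\paragraph{Why finite and infinite weights differ.}
On a bounded set, the EP penalty is exponentially insensitive to a
perturbation that preserves many moments. The prediction gain from such a
perturbation is only polynomially small, so the optimum replaces nuisance
with fine scene detail. Part (b) shows that, as the weight grows, this
detail escapes every fixed resolution. Appendix~\ref{app:soft} gives the
proof.

\section{Invariant optima are generically unique}
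Symmetry can prevent uniqueness. In the Gaussian world with $k<n$, for
instance, every orthogonal projection onto $k$ dimensions is optimal. We
show that such ties are exceptional.

Choose an $L^2$-dense sequence $(a_j)_{j\ge1}$ among the centered functions
on $M$ bounded by one. For $\theta\in[0,1]^{\mathbb N}$, let $B_\theta$ have
kernel $1+\sum_j2^{-j}\theta_ja_j(s)a_j(s')$ with respect to $p$. For
$\delta\in(0,1)$, put
\[
 T_\theta=(1-\delta)T+\delta K_1B_\theta K_1 .
\]
This is the view operator of a symmetric pair law with marginals $p$,
within total variation distance $\delta$ of the original.

\begin{theorem}[Generic uniqueness]
\label{thm:unique}
Theorems~\ref{thm:main} and~\ref{thm:soft}(a) hold for every $T_\theta$.
Fix $k$, $\delta$, and a marginal regularizer that enforces centering. If
the $\theta_j$ are independent and uniform, then almost surely any two
global minimizers satisfy $y_1=Oy_2$ for some $O\in O(k)$. Hence
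\[
 d(h_1,h_2)=u(h_1)+u(h_2).
\]
\end{theorem}

Under the Gaussian constraint, case (a) of Theorem~\ref{thm:main} therefore
almost surely has one optimum up to rotation, and all modalities agree
exactly. In case (b), uniqueness fails for every $\theta$. To see this,
split $U$ into two independent uniform variables. Feeding each to the same
minimizer gives two minimizers whose best-rotation mean squared error per
coordinate is $2u>0$. Appendix~\ref{app:unique} proves the theorem.

\section{Implications for JEPA objectives and evaluation}
\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Dimension and lag & Gaussian constraint & Finite-weight EP\\
\midrule
$k\le n$, any lag & scene-only & scene-only\\
$k>n$, rough lag & scene-only & scene-only\\
$k>n$, regular lag with $F(t)\ge ct^\sigma$ near zero & nuisance & scene-only\\
$k>n$, any other regular lag & nuisance & not determined\\
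\bottomrule
\end{tabular}
\caption{Content of every global minimizer.}
\label{tab:phase}
\end{table}

Embedding width and lag sampling both select content
(Table~\ref{tab:phase}). Good views can fail with unlimited encoder
capacity, even though exactly Gaussian scene-only encoders exist. Narrowing
the embedding repairs this, and so does mixing in any positive proportion
of rough lags. The second repair has a price: when $k>n$, a scene-only
Gaussian encoder must be space-filling and cannot be locally Lipschitz.

Theorem~\ref{thm:sat} also bears on evaluation. Two optimal encoders can
each determine the scene exactly and still have nearly maximal
best-rotation error. Measuring alignment on the predictable subspace avoids
counting the padding.

One entry of the table remains open. We do not determine whether
finite-weight EP optima have $u=0$ when $k>n$ and the lag is, for example,
fixed. On compact worlds, Theorem~\ref{thm:soft}(b) describes their
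large-weight limit at finite resolution. All our results concern population
optima with the identity predictor. They do not cover the pooled statistic
in \cite{xu}, whose expectation depends on more than the output marginal.

\section{Conclusion}
In a diffusive world, good views guarantee invariance under the Gaussian
constraint exactly when the embedding is no wider than the scene or the lag
is rough. In those cases the optimum is generically unique up to rotation.
Otherwise every optimum retains nuisance. In a compact world with a fixed
lag, all width beyond a bounded core is filled with noise.

\begin{thebibliography}{99}\small
\bibitem{xu} A. Xu. Good views are not enough: Global counterexamples for
Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.
\bibitem{goodviews} R. Balestriero and Y. LeCun. Proving and improving the
Platonic Representation Hypothesis with JEPAs. arXiv:2610.39302, 2026.
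\bibitem{lejepa} R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable
self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
\bibitem{klindt} D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA
learn a world model? arXiv:2605.26379, 2026.
\bibitem{nicollier} L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Mus\'e, and
G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs.
arXiv:2609.21656, 2026.
\bibitem{laif} S. Senge. LAIF: Autoresearch for the rest of us.
arXiv:2612.01141, 2026.
\bibitem{li} X. Li. Same-state pairs make one JEPA proof of the Platonic
Representation Hypothesis vacuous. arXiv:2611.16182, 2026.
\bibitem{zhao} R. Zhao, Y. Chen, J. Zhang, Z. Zou, and T. Che. Shared
Gaussianization: What Gaussian regularizers certify about contrastive
learning, and what they miss. arXiv:2610.10299, 2026.
\bibitem{fail} Why JEPA and LeJEPA can fail at every global optimum.
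arXiv:2612.26987, 2026.
\bibitem{contentstyle} J. von K\"ugelgen et al. Self-supervised learning with
data augmentations provably isolates content from style. \emph{NeurIPS}, 2021.
\bibitem{dumont} T. Dumont, T. Lacombe, and F.-X. Vialard. On the existence of
Monge maps for the Gromov--Wasserstein problem. arXiv:2210.11945, 2022.
\bibitem{elliptical} Monge maps for the Gromov--Wasserstein problem with a
focus on elliptical marginals. arXiv:2612.32627, 2026.
\bibitem{murray} R. Murray and A. Pickarski. On probabilistic embeddings in
optimal dimension reduction. arXiv:2408.02433, 2024.
\bibitem{mpw} R. McCann, B. Pass, and M. Warren. Rectifiability of optimal
transportation plans. \emph{Canad. J. Math.} 64, 2012.
\bibitem{pass} B. Pass. Regularity of optimal transportation between spaces
with different dimensions. \emph{Math. Res. Lett.} 19, 2012.
\bibitem{fernique} X. Fernique. \'Evaluations de processus gaussiens
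compos\'es. \emph{Lecture Notes in Math.} 526, 1976.
\bibitem{vanhandel} R. van Handel. On the subgaussian comparison theorem.
arXiv:2512.18588, 2025.
\bibitem{vitale} R. A. Vitale. Some comparisons for Gaussian processes.
\emph{Proc. Amer. Math. Soc.} 128, 2000.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}.
Springer, 2009.
\bibitem{cz} A. P. Calder\'on and A. Zygmund. Local properties of solutions of
elliptic partial differential equations. \emph{Studia Math.} 20, 1961.
\bibitem{aa} G. Alberti and L. Ambrosio. A geometrical approach to monotone
functions in $\R^n$. \emph{Math. Z.} 230, 1999.
\bibitem{federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\end{thebibliography}

\appendix
\section{Couplings and the exchange inequality}
Since $U$ is uniform, every probability measure $\pi$ on $M\times\R^k$ with
first marginal $p$ is the law of $(S,h(S,U))$ for some measurable $h$. We
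work with these \emph{couplings}. Constants $c,C>0$ may change from line to
line.

\begin{lemma}[Continuity]
\label{lem:cont}
Let $\kappa\,d(p\otimes p)$ be a probability measure with both marginals
$p$. The functional $\pi\mapsto\iint\kappa(s,s')|z-z'|^2\,d\pi\,d\pi$ is
weakly lower semicontinuous on couplings. It is continuous on couplings
with a fixed square-integrable output law.
\end{lemma}
\begin{proof}
Let $\pi_j\to\pi$ weakly. Approximate $\kappa$ in $L^1(p\otimes p)$ by
bounded continuous functions. The scene marginals are fixed, so the law of
$(z,z')$ under $\kappa\,d\pi_j\,d\pi_j$ converges weakly to its law under
$\kappa\,d\pi\,d\pi$. This gives lower semicontinuity. A fixed output law
makes $|z-z'|^2$ uniformly integrable, which gives continuity.
\end{proof}

The pair law has such a density because $\tau>0$. Couplings of $p$ and
$\mathcal N(0,I_k)$ form a weakly compact set. Hence the minimum under the
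Gaussian constraint is attained.

Now fix a global minimizer $(S,Z)$ for some marginal regularizer, and put
$f=Ty$. By \eqref{eq:P}, it maximizes $Q$ among couplings with the same
marginals. If $\tilde y$ is the scene component of another such coupling,
expanding $Q(\tilde y)\le Q(y)$ gives
\begin{equation}
 0\le Q(\tilde y-y)\le2\ip f{y-\tilde y}.
 \label{eq:basic}
\end{equation}
Any coupling of the laws of $f(S)$ and $Z$ lifts to a coupling of $p$ and
$\nu_h$. So $(f(S),Z)$ maximizes the expected inner product given its
marginals. By \cite[Theorem 5.10]{villani}, it lies almost surely in a
\emph{monotone} set $\Gamma$, meaning that
\begin{equation}
 (a-a')\cdot(z-z')\ge0\qquad\text{for all }(a,z),(a',z')\in\Gamma .
 \label{eq:mono}
\end{equation}

Fix a coordinate $i$, and define
\[
 \eta=\tanh Z_i,\qquad v(s)=\Cov(Z_i,\eta\mid S=s).
\]
Then $v\in L^2(p)$ and $v\ge0$. Since $\tanh$ is strictly increasing,
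$v(s)=0$ exactly when $Z_i$ is deterministic given $S=s$.

\begin{lemma}[Exchange inequality]
\label{lem:exchange}
Let $W$ be conditionally independent of $Z$ given $S$, and let
$\alpha:M\to\mathbb C$ be measurable with $|\alpha|\le1$. Put
\begin{gather*}
 v_W=\Cov(Z_i,\eta\mid W),\qquad \alpha_W=\E[\alpha(S)\mid W],\\
 \bar y(s)=\E\bigl[\E[y(S)\mid W]\bigm|S=s\bigr],\qquad
 b(s)=\E[(\alpha(S)-\alpha_W)v_W\mid S=s].
\end{gather*}
Then, with $Q(b)=Q(\operatorname{Re}b)+Q(\operatorname{Im}b)$,
\begin{equation}
 Q(y-\bar y)+\tfrac1{32}Q(b)\le2\ip f{y-\bar y}
 =2\E\bigl[(f(S)-\E[f(S)\mid W])\cdot y(S)\bigr].
 \label{eq:exchange}
\end{equation}
\end{lemma}
\begin{proof}
First let $\alpha$ be real. Given $W$, take the product of the conditional
laws of $S$ and $Z$, and weight it by
\[
 1\pm\tfrac14(\alpha(s)-\alpha_W)(\tanh z_i-\E[\eta\mid W]).
\]
Both weights are nonnegative and preserve both conditional marginals.
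Since $\E[Z\mid W]=\E[y(S)\mid W]$, the new scene components are
$\bar y\pm B/4$, where $B$ is a vector function with $B_i=b$. Averaging
\eqref{eq:basic} over the two signs gives
$Q(y-\bar y)+Q(B)/16\le2\ip f{y-\bar y}$, and $Q(B)\ge Q(b)$. For complex
$\alpha$, average the inequalities for its real and imaginary parts. The
last identity is the self-adjointness of conditional expectation.
\end{proof}

\section{Complete proof of the dichotomy}
\label{app:main}
We use the elementary relations
\begin{equation}
 g(\ell)\ge F(t)e^{-t\ell}\quad(t>0),\qquad
 g(\ell)=\int_0^\infty\ell e^{-\ell r}F(r)\,dr\quad(\ell>0).
 \label{eq:g}
\end{equation}

\subsection{Rough lags}
\label{app:rough}
Let $t_j$ maximize the upper semicontinuous function $F(t)/t$ on
$[1/j,\infty)$. Roughness gives $F(t_j)/t_j\to\infty$, and hence $t_j\to0$.
All limits in this subsection are taken along $t=t_j$. We apply
Lemma~\ref{lem:exchange} with $W=S_t$, so that $\bar y=K_{2t}y$.

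\paragraph{The cost.}
By the choice of $t$, we have $F(r)\le F(t)(1+r/t)$ for all $r>0$. Thus
\eqref{eq:g} gives $g(\ell)\le F(t)(1+1/(t\ell))$. Together with $g\le1$,
this yields
\[
 0\le\frac{g(\ell)(1-e^{-2t\ell})}{F(t)}
 \le\min\Bigl\{3,\frac{2t\ell}{F(t)}\Bigr\}.
\]
Dominated convergence in the spectral measure of $y$ shows that
\begin{equation}
 \ip f{y-K_{2t}y}=o(F(t)).
 \label{eq:roughcost}
\end{equation}

\paragraph{The gain.}
Fix a real $\zeta\in C_c^\infty(M)$. Put $\alpha=\exp(\mathrm i\zeta/\sqrt t)$
and $\psi=\exp(-|\nabla\zeta|^2)$. Given $S_0=s$, the variable
$(\zeta(S_t)-\zeta(s))/\sqrt t$ converges in law to
$\mathcal N(0,2|\nabla\zeta(s)|^2)$, by It\^o's formula. Hence
$K_t\alpha-\psi\alpha\to0$ pointwise and boundedly. For any $w\in L^2(p)$,
\[
 \norm{K_t(w\alpha)-wK_t\alpha}^2\le\E|w(S_t)-w(S_0)|^2\to0 .
\]
Therefore
\begin{equation}
 K_t(w\alpha)=w\psi\alpha+o(1)\quad\text{in }L^2(p).
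 \label{eq:osc}
\end{equation}
By reversibility, $\alpha_W=K_t\alpha(W)$ and $v_W=v_t(W)$, where
\[
 v_t=K_t\E[Z_i\eta\mid S]-(K_ty_i)\,K_t\E[\eta\mid S]\longrightarrow v
 \quad\text{in }L^2(p).
\]
Using \eqref{eq:osc}, we obtain
\[
 b=\alpha K_tv_t-K_t(v_tK_t\alpha)=v(1-\psi^2)\alpha+o(1).
\]
The first relation in \eqref{eq:g} and one more use of \eqref{eq:osc} give
\[
 Q(b)\ge F(t)\ip b{K_tb}
 =F(t)\Bigl(\int v^2(1-\psi^2)^2\psi\,dp+o(1)\Bigr).
\]
By \eqref{eq:exchange} and \eqref{eq:roughcost}, the integral is zero. So
$v=0$ almost everywhere on $\{\nabla\zeta\ne0\}$. Both $\zeta$ and $i$ were
arbitrary, so the minimizer is scene-only.

\subsection{Regular lags: degenerate points carry no nuisance}
For the rest of this appendix assume $F(t)\le Ct$. By \eqref{eq:g},
$\ell g(\ell)$ is bounded. Thus $Lf\in L^2(p)$, and elliptic regularity gives
$f\in H^2_{\rm loc}$.

We use the Calder\'on--Zygmund form of Lusin's theorem \cite{cz}. Up to a
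null set, the domain of an $H^2_{\rm loc}$ function is a countable union of
compact sets, on each of which the function and its first derivatives agree
with those of a $C^2$ function.

\begin{lemma}[Degenerate points]
\label{lem:degenerate}
For almost every $s$ with $\rank Df(s)<n$, the law of $Z$ given $S=s$ is a
point mass.
\end{lemma}
\begin{proof}
Suppose not. Then for some coordinate $i$ there is a compact set $E$ of
positive measure on which $v>0$, $f$ equals a $C^2$ map $\phi$, and $D\phi$
has constant rank $r<n$. After shrinking $E$, choose $C^2$ coordinates
$x_1,\dots,x_n$ near $E$ whose first $r$ members are components of $\phi$.
The rank condition forces $\partial_n\phi=0$ on $E$. The gradient of a $C^1$
function vanishes almost everywhere on its zero set, so after shrinking
again we also have $\partial_n^2\phi=0$ on $E$.

Let $\eps=2^{-j}\to0$. On $E$ put
\[
 W=(x_1,\dots,x_{n-1},\lfloor x_n/\eps\rfloor),\qquad
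 \alpha=x_n/\eps-\lfloor x_n/\eps\rfloor .
\]
Off $E$ put $W=S$ and $\alpha=0$, and let $W$ also record whether $S\in E$.
By Taylor's formula and uniform continuity of $\partial_n^2\phi$, the
oscillation of $f$ on the fibers of $W$ is uniformly $o(\eps^2)$.
Lemma~\ref{lem:exchange} gives
\begin{equation}
 Q(b)=o(\eps^2).
 \label{eq:flat}
\end{equation}

The $\sigma$-fields generated by $W$ increase to that of $S$, so
$v_W\to v(S)$ in $L^1$. The Lebesgue density theorem on lines gives
$\Var(\alpha\mid W)\to1/12$ almost surely on $\{S\in E\}$. For a function
$a\in L^2(p)$ that is $C^1$ near $E$, we have, uniformly on $E$,
\[
 \Cov(\alpha,a\mid W)=\eps\bigl(\partial_na(S)\Var(\alpha\mid W)+o(1)\bigr).
\]
Consequently
\begin{equation}
 \eps^{-1}\ip ba=\eps^{-1}\E\bigl[v_W\Cov(\alpha,a\mid W)\bigr]
 \longrightarrow\frac1{12}\int_Ev\,\partial_na\,dp .
 \label{eq:dipole}
\end{equation}

Choose $a_1\in C_c^\infty(M)$ with $\partial_na_1>0$ on $E$. Its spectral
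truncations $\mathbf 1_{[0,\Lambda]}(L)a_1$ lie in the range of $T$. They
converge to $a_1$ in the graph norm of every power of $L$, and hence locally
in $C^1$. So some smooth $a=Ta_0$ has $\partial_na>0$ on $E$. For this $a$
the limit in \eqref{eq:dipole} is positive. But Cauchy--Schwarz gives
$\ip ba^2\le Q(b)Q(a_0)$, which contradicts \eqref{eq:flat}.
\end{proof}

\subsection{Regular lags: tangential and normal components}
\begin{lemma}[Fibers]
\label{lem:fiber}
Let $X$ have a density on an open subset of $\R^r$, and let $\phi$ be an
$H^2_{\rm loc}$ map from that set to $\R^k$. Suppose that $(\phi(X),Z)$ lies
almost surely in a monotone set $\Gamma$.
\begin{enumerate}
\item[(i)] The vector $D\phi(X)^\top Z$ is almost surely a function of $X$.
\item[(ii)] If $Z$ has a density and $\rank D\phi(X)=r<k$ almost surely,
then the law of $Z$ given $X$ almost surely has a density on an affine plane
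of dimension $k-r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypotheses survive conditioning on an event $\{X\in E\}$ of positive
probability. We may therefore pass to the pieces of a countable partition.
In particular, assume that $\phi$ is $C^2$ on a ball, with second derivative
bounded by $H$.

Let $(\phi(x),z)$ and $(\phi(x'),z')$ belong to $\Gamma$, with
$|z|,|z'|\le R$. Expand $z\cdot\phi$ at $x$ and $z'\cdot\phi$ at $x'$. Then
\eqref{eq:mono} gives
\[
 (x-x')\cdot\bigl(D\phi(x)^\top z-D\phi(x')^\top z'\bigr)\ge-RH|x-x'|^2 .
\]
Thus the pairs $(x,D\phi(x)^\top z+RHx)$ form a monotone set. A maximal
monotone extension is single-valued and differentiable at Lebesgue-almost
every point of its domain, by Mignot's theorem \cite[Theorem 3.2]{aa}. It is
therefore Lipschitz on each of countably many measurable sets that cover
almost all of that domain \cite[3.1.8]{federer}.

Let $R$ run through the integers. Any two outputs over the same $x$ lie in a
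common ball. We obtain one function $w$ with
\[
 D\phi(X)^\top Z=w(X)\quad\text{almost surely},
\]
and $w$ is Lipschitz on each of countably many sets whose union almost
surely contains $X$. This proves (i).

For (ii), pass to a piece $E$ on which $w$ is Lipschitz, and near which
$D\phi$ has rank $r$ and $\ker D\phi(x)^\top$ has a $C^1$ orthonormal frame
$N(x)$. Define
\[
 \Theta(x,\xi)=D\phi(x)\bigl(D\phi(x)^\top D\phi(x)\bigr)^{-1}w(x)+N(x)\xi,
 \qquad \Xi=N(X)^\top Z .
\]
Then $Z=\Theta(X,\Xi)$. The map $\Theta$ is locally Lipschitz from
$E\times\R^{k-r}\subset\R^k$ to $\R^k$, so it takes null sets to null sets.
For every null set $A$ in its domain,
\[
 \Pr((X,\Xi)\in A)\le\Pr(Z\in\Theta(A))=0 .
\]
Hence $(X,\Xi)$ has a joint density, and $\Xi$ has a conditional density
given $X$. Since $\Theta(x,\cdot)$ is an affine isometry onto a plane, (ii)
follows.
\end{proof}

\paragraph{The case $k\le n$.}
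Lemma~\ref{lem:degenerate} covers the set where $\rank Df<n$. At any other
point $k=n$ and $Df$ is invertible. There Lemma~\ref{lem:fiber}(i), applied
in charts, determines $Z$ from $S$. This completes the proof of
Theorem~\ref{thm:main}(a).

\subsection{Regular lags: the case $k>n$}
Assume that $Z$ has a density and a finite moment of order $q>\max(n,2)$.
Then $y\in L^q(p)$, and $\norm{K_ty}_q\le\norm y_q$. Interior parabolic
estimates on cylinders of radius comparable to $\sqrt t$ give, on each
compact set,
\[
 |K_ty|+|\nabla K_ty|\le C\min(t,1)^{-1/2-n/(2q)}\norm y_q .
\]
Here $1/2+n/(2q)<1$, so the right side is integrable against $dF$ because
$F(t)\le Ct$. Hence $f=\int K_ty\,dF(t)$ is $C^1$, and
$\Omega=\{\rank Df=n\}$ is open. Lemma~\ref{lem:fiber}(ii) describes the
conditional laws on $\Omega$, and Lemma~\ref{lem:degenerate} describes them
off $\Omega$. It remains to show that $\Omega$ is dense.

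Suppose that a nonempty open set misses $\Omega$. The maximal rank $r<n$ of
$Df$ on it is attained on an open subset. By the constant rank theorem,
there is a $C^1$ coordinate cube $\mathcal O$ on which $f$ depends only on
$\bar x=(x_1,\dots,x_r)$. Apply Lemma~\ref{lem:exchange} with $W=\bar x(S)$
on $\mathcal O$ and $W=S$ elsewhere, again recording which case occurs. The
right side of \eqref{eq:exchange} is zero, so $y=\bar y$. Together with
Lemma~\ref{lem:degenerate}, this shows that $Z$ is a function of $\bar x(S)$
on $\{S\in\mathcal O\}$.

If $r=0$, then $Z$ has an atom, which is impossible. Otherwise take a smooth
chart $s=(s',s'')\in\R^r\times\R^{n-r}$ on part of $\mathcal O$, in which
$\partial\bar x/\partial s'$ is invertible. Almost every slice of an
$H^2_{\rm loc}$ function is $H^2_{\rm loc}$. Fix a point $s_0$ of the chart
for which $\phi=f(\cdot,s_0'')$ has this regularity. For $s$ near $s_0$, the
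equation
\[
 \bar x(X(s),s_0'')=\bar x(s)
\]
defines a $C^1$ submersion $X$ with values near $s_0'$. Condition on $S$
lying in this neighborhood. Then $X(S)$ has a density, $f(S)=\phi(X(S))$,
$D\phi$ has rank $r$, and $Z$ is a function of $X(S)$. This contradicts
Lemma~\ref{lem:fiber}(ii). So $\Omega$ is dense, and in particular
$p(\Omega)>0$. Theorem~\ref{thm:main} is proved. \qed

\subsection{Proof of Corollary~\ref{cor:over}}
Let $h$ be a minimizer under the Gaussian constraint, and let $Z_1,Z_2$ be
conditionally independent copies of its output given $S$. Partition $M$
into countably many Borel cells of diameter at most $1/j$. Since $p$ is
atomless, on each cell of positive mass there is a measurable map from the
scene to $\R^{2k}$ whose conditional law is that of $(Z_1,Z_2)$ given the
cell. Call the resulting map $(h_j,h_j')$.

The pair $(h_j(S),h_j'(S))$ has exactly the law of $(Z_1,Z_2)$. So both
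encoders are Gaussian, and $d(h_j,h_j')=2u(h)>0$. Each of $(S,h_j(S))$ and
$(S,h_j'(S))$ converges in law to $(S,Z_1)$. By Lemma~\ref{lem:cont}, both
prediction losses tend to $P(h)$. Thus the scene-only infimum equals the
unrestricted minimum. A scene-only encoder attaining it would contradict
Theorem~\ref{thm:main}(b). \qed

\section{Complete saturation proof}
\label{app:sat}
\subsection{A dual bound and Gaussian comparison}
Let $e_0=1,e_1,\dots$ be an orthonormal eigenbasis of $L$, with eigenvalues
$0=\ell_0<\ell_1\le\cdots$. For a continuous vector function $a$, put
\[
 \norm a_T^2=\sum_{j\ge0}\frac{|\ip a{e_j}|^2}{g(\ell_j)} .
\]
For $a:M\to\R^k$, let $\Phi(a)=\sup\E[Z\cdot a(S)]$, with the supremum over
couplings of $p$ and $\mathcal N(0,I_k)$. Let $V_k$ be the maximum of $Q$
over those couplings. Completing the square gives
$Q(\tilde y)\ge2\ip a{\tilde y}-\norm a_T^2$, and hence
\begin{equation}
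 V_k\ge2\Phi(a)-\norm a_T^2 .
 \label{eq:dual}
\end{equation}
Equality holds for $a=f=Ty$ at any minimizer, because
$\Phi(f)\ge\ip fy=\norm f_T^2=V_k$.

\begin{lemma}[Monotonicity of Fernique's functional]
\label{lem:sf}
If $a,\tilde a:M\to\R^k$ are continuous and
$|a(s)-a(s')|\le|\tilde a(s)-\tilde a(s')|$ for all $s,s'$, then
$\Phi(a)\le\Phi(\tilde a)$.
\end{lemma}
\begin{proof}
With $G\sim\mathcal N(0,I_k)$, Kantorovich duality
\cite[Theorem 5.10]{villani} gives
\[
 \Phi(a)=\inf_{\psi\in C(M)}
 \Bigl\{\int\psi\,dp+\E\max_{s\in M}\bigl(G\cdot a(s)-\psi(s)\bigr)\Bigr\}.
\]
The Sudakov--Fernique inequality, in the form of \cite{vitale}, says that if
two Gaussian processes have the same mean function, the one with larger
increment variances has the larger expected maximum. Apply it for each
$\psi$.
\end{proof}

\subsection{High-frequency directions vanish}
Put $d_0=2n+1$. Whitney's theorem embeds $M$ in $\R^{d_0}$. Embeddings form
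an open set in $C^1$, so we may choose one, $\iota$, whose coordinates are
finite sums of eigenfunctions. Scale it so that
$|\iota(s)-\iota(s')|\ge\operatorname{dist}(s,s')$.

Fix $\beta\in(1+n/2,\sigma)$. By \eqref{eq:g}, $g(\ell)\le C\ell^{-\sigma}$.
For every vector function $a$ orthogonal to $e_0,\dots,e_m$, the Sobolev
embedding $H^\beta\subset C^1$ gives
\begin{equation}
 |a(s)-a(s')|\le\delta_m\norm a_T\,|\iota(s)-\iota(s')|,\qquad
 \delta_m^2=C\sup_{j>m}\ell_j^\beta g(\ell_j).
 \label{eq:lip}
\end{equation}
Since $\delta_m\to0$, we can fix $m$ with
\begin{equation}
 \delta_m\norm\iota_T<1 .
 \label{eq:m}
\end{equation}

Take a minimizer with $k\ge m+d_0$. Its function $f$ is centered, and it is
continuous by \eqref{eq:lip}. The subspace
\[
 \mathcal U=\{\omega\in\R^k:\ip{\omega\cdot f}{e_j}=0\text{ for }1\le j\le m\}
\]
has dimension at least $k-m\ge d_0$. Choose any $d_0$-dimensional subspace of
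$\mathcal U$, and rotate so that $f=(f_1,f_2)$, where $f_2$ is the component
in that subspace. Define
\[
 \tilde f=\bigl(f_1,\ \delta_m\norm{f_2}_T\,\iota\bigr).
\]
By \eqref{eq:lip} and Lemma~\ref{lem:sf}, $\Phi(\tilde f)\ge\Phi(f)$.
Applying \eqref{eq:dual} to $\tilde f$ gives
\[
 V_k\ge2\Phi(f)-\|\tilde f\|_T^2
 =V_k+\bigl(1-\delta_m^2\norm\iota_T^2\bigr)\norm{f_2}_T^2 .
\]
Thus $f_2=0$. The subspace was arbitrary and $T$ is injective, so
$\omega\cdot y=0$ for all $\omega\in\mathcal U$. Let $Z_{\rm noise}$ be the
component of $Z$ in a $(k-m)$-dimensional subspace of $\mathcal U$, and let
$Z_{\rm core}$ be the orthogonal component. Then
$\E[Z_{\rm noise}\mid S]=0$.

\subsection{The core determines the scene}
Let $\alpha:M\to[-1,1]$ be measurable. Adjoin to $(S,Z_{\rm core})$ an
independent $G\sim\mathcal N(0,I_{k-m})$, and weight the joint law by
\[
 1+\tfrac12\bigl(\alpha(S)-\E[\alpha(S)\mid Z_{\rm core}]\bigr)
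 \operatorname{sign}G_1 .
\]
This preserves the laws of $(S,Z_{\rm core})$ and $(Z_{\rm core},G)$. So it
defines a feasible coupling, whose core already contributes $V_k$ to $Q$.
The scene component of $G_1$ must therefore vanish, which means that
\[
 \E\bigl[\alpha(S)-\E[\alpha(S)\mid Z_{\rm core}]\bigm|S\bigr]=0 .
\]
Multiplying by $\alpha(S)$ and taking expectations gives
$\E\Var(\alpha(S)\mid Z_{\rm core})=0$. Hence $S$ is a function of
$Z_{\rm core}$. Since $Z$ is standard Gaussian, $Z_{\rm noise}$ is
independent of $Z_{\rm core}$, and therefore of $(S,Z_{\rm core})$. This
gives $u\ge1-m/k$, and \eqref{eq:cross} gives the bound on $d$.

\subsection{Size of the core}
For a fixed lag $t\le1/2$, take $\beta=n+2$. Then $\norm\iota_T$ is bounded
independently of $t$, and $g(\ell)=e^{-t\ell}$. So \eqref{eq:m} holds once
$\ell_{m+1}\ge Ct^{-1}\log(1/t)$. Weyl's law gives the stated bound on $m$.
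\qed

\medskip
On the uniform circle, frequency $j$ has view eigenvalue $\rho^{j^2}$, where
$\rho=e^{-t}$. The proof needs only the increment bound in \eqref{eq:lip}
and condition \eqref{eq:m}. We may therefore use $d_0=2$ and
$\iota(s)=(\cos s,\sin s)$, for which $\norm\iota_T^2=1/\rho$. If $a$ has only
frequencies $j\ge7$, Cauchy--Schwarz and
$|e^{\mathrm ijs}-e^{\mathrm ijs'}|\le j|\iota(s)-\iota(s')|$ give the
increment bound with
\[
 \delta_{12}^2=2\sum_{j\ge7}j^2\rho^{j^2}.
\]
At $\rho=0.9$, the first term of the sum is below $0.29$ and successive
ratios are below $0.3$. Hence $\delta_{12}^2<0.83<\rho$, and $m=12$ suffices.

\section{Complete finite-weight proof}
\label{app:soft}
\subsection{Proof of Theorem~\ref{thm:soft}(a)}
Suppose that a minimizer is not scene-only. For a coordinate $i$ and a
radius $R$, put
\[
 \chi(s,z)=\mathbf 1_{|z|\le R}\bigl(z_i-\E[Z_i\mid S=s,\,|Z|\le R]\bigr),
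 \qquad w(s)=\E[Z_i\chi(S,Z)\mid S=s],
\]
with $\chi=0$ if the conditioning event has conditional probability zero.
Then $|\chi|\le2R$ and $\E[\chi\mid S]=0$. For suitable $i$ and $R$, we have
$w\ge c>0$ on a compact set $E$ of positive measure in one chart.

\paragraph{An exponentially small upper bound.}
Fix an integer $J\ge2$. Let $\beta$ be a bounded function on $M$ with
\begin{equation}
 \E[\beta(S)\chi(S,Z)Z^\gamma]=0\qquad
 \text{for all multi-indices }|\gamma|\le J.
 \label{eq:moments}
\end{equation}
For small $\delta>0$, both weights $1\pm\delta\beta\chi$ define couplings.
They preserve the first two output moments, so they are feasible. Each
penalty is a constant multiple of $\int|\varphi_\nu|^2d\mu$ plus an affine
function of $\nu$. Adding the two optimality inequalities cancels the linear
terms. The $i$th scene component changes by $\pm\delta\beta w$, so
\[
 Q(\beta w)\le C\int\bigl|\E[\beta\chi e^{\mathrm i\omega\cdot Z}]\bigr|^2d\mu .
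\]
By \eqref{eq:moments} we may subtract the Taylor polynomial of degree $J$
from the exponential. On $|Z|\le R$ the remainder is at most
$(R|\omega|)^{J+1}/(J+1)!\le2^{-J}e^{2R|\omega|}$. Therefore
\begin{equation}
 Q(\beta w)\le C4^{-J}\norm\beta^2,
 \label{eq:upper}
\end{equation}
with $C$ independent of $J$ and $\beta$.

\paragraph{A polynomial lower bound.}
By the density theorem, for all small $\eps$ at least $c\eps^{-n}$ grid cubes
$I_l$ of side $\eps$ have half or more of their volume in $E$. For large $J$,
choose $\eps$ comparable to $(J+1)^{-k/n}$, so that there are more than
$(J+1)^k$ such cubes. This exceeds the number of constraints in
\eqref{eq:moments}. Hence some nonzero vector $\xi=(\xi_l)$ makes
\[
 \beta=\frac{\mathbf 1_E}{w}\sum_l\xi_l\mathbf 1_{I_l}
\]
satisfy them all.

Fix a nonnegative smooth bump supported inside the unit cube and equal to
one on three quarters of its volume. Let $\psi_l$ be its copy on $I_l$, and
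put $\psi=\sum_l\xi_l\psi_l$. For a fixed integer $r\ge\sigma/2$,
\[
 \ip\psi{\beta w}\ge c\eps^n|\xi|^2,\qquad
 \norm{(1+L)^r\psi}^2\le C\eps^{n-4r}|\xi|^2,\qquad
 \norm\beta^2\le C\eps^n|\xi|^2 .
\]
The hypothesis and \eqref{eq:g} give $g(\ell)\ge c(1+\ell)^{-2r}$.
By Cauchy--Schwarz,
\[
 Q(\beta w)\ge c\,\frac{\ip\psi{\beta w}^2}{\norm{(1+L)^r\psi}^2}
 \ge c\eps^{4r}\norm\beta^2\ge c(J+1)^{-4rk/n}\norm\beta^2 .
\]
This contradicts \eqref{eq:upper} for large $J$. \qed

\medskip
Minimizers exist on the centered domain whenever $L$ has a spectral gap, as
it does in compact and Gaussian worlds. In that case $P\ge c\,\E|Z|^2$, so
minimizing sequences are tight and their limits are centered. The penalties
are weakly continuous, and Lemma~\ref{lem:cont} applies.

\subsection{Proof of Theorem~\ref{thm:soft}(b)}
Let $P_*$ be the minimum under the Gaussian constraint. A Gaussian minimizer
is feasible in all three domains, so $P(h_j)+\lambda_jD(\nu_{h_j})\le P_*+o(1)$.
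Thus $D(\nu_{h_j})\to0$. Since $\mu$ has a positive density, the
characteristic functions converge locally in measure to the Gaussian one.
It follows that $\nu_{h_j}\to\mathcal N(0,I_k)$ weakly.

The couplings are therefore tight. By Lemma~\ref{lem:cont}, every
subsequential limit $(S,Z)$ is a minimizer under the Gaussian constraint.
Apply that lemma again with $\kappa=\sum_A\mathbf 1_{A\times A}/p(A)$, summed
over the cells of $\mathcal C$ with positive mass. Along the subsequence,
\[
 \liminf_j\E\bigl|h_j-\E[h_j\mid\mathcal C]\bigr|^2
 \ge\E\bigl|Z-\E[Z\mid\mathcal C]\bigr|^2
 \ge\E\bigl|Z-\E[Z\mid S]\bigr|^2\ge k-m,
\]
where the last step is Theorem~\ref{thm:sat}. \qed

\section{Complete uniqueness proof}
\label{app:unique}
\paragraph{The invariance results persist.}
The operator $B_\theta$ is a positive semidefinite Markov operator, and the
perturbed pair law has a density. Since $T_\theta\succeq(1-\delta)T$, every
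lower bound on $Q$ used for Theorems~\ref{thm:main} and~\ref{thm:soft}(a)
survives with a factor $1-\delta$. The function $T_\theta y$ differs from
$(1-\delta)Ty$ by an element of the range of $K_1$, which is smooth. So the
regularity of $f$ is unchanged. Finally, the extra cost in
\eqref{eq:roughcost} is at most
\[
 \norm y\,\norm{(I-K_{2t})K_1y}=O(t)=o(F(t)).
\]
The proofs use no other property of the view operator.

\paragraph{The scene component is almost surely unique.}
Let $\mathcal V(\theta)$ be the infimum of the objective. For a fixed centered
encoder, the objective is continuous and affine in $\theta$, with slope
\[
 -\delta2^{-j}\,|\ip y{K_1a_j}|^2
\]
in the coordinate $\theta_j$. Hence $\mathcal V$ is finite, concave, and upper
semicontinuous, and in particular Borel. A concave function of one variable
has at most countably many points of nondifferentiability. By Fubini's
theorem, almost every $\theta$ has all coordinates in $(0,1)$, and all
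partial derivatives of $\mathcal V$ exist there.

At such a $\theta$, the objective of any minimizer touches $\mathcal V$ from
above, so its slopes equal these partial derivatives. Any two minimizers
therefore satisfy
\[
 |\ip{y_1}{K_1a_j}|=|\ip{y_2}{K_1a_j}|\qquad\text{for all }j.
\]
The scalar multiples of the functions $K_1a_j$ are dense in the centered
subspace of $L^2(p)$, because $K_1$ is self-adjoint and injective there. So
$|\ip{y_1}a|=|\ip{y_2}a|$ for every centered $a$. The assignment
$\ip{y_2}a\mapsto\ip{y_1}a$ is then a well-defined linear isometry between
subspaces of $\R^k$. Extend it to $O\in O(k)$. Since $y_1$ and $y_2$ are
centered, $y_1=Oy_2$, and \eqref{eq:cross} completes the proof. \qed

\end{document}
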